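# STABLE CONVEX REFORMULATIONS OF VARIATIONAL INEQUALITIES COST AS MUCH AS SOLVING THEM, EVEN WITH AUXILIARY VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities on the unit ball of an infinite-dimensional Hilbert space with operator $I-P$, where $P$ is a $\theta$-contraction of the ball known only through its values. Suppose that the problem is replaced by the minimization of a convex or preinvex function, with any auxiliary variables and with domain and kernel independent of $P$. Suppose also that this function depends uniformly continuously on $P$, and that every point within a fixed tolerance of its infimum determines the solution to within $\delta$. We prove that if each function value is computed exactly and deterministically from $N$ evaluations of $P$, then $\delta\ge\theta^N$. This is precisely the error of $N$ steps of the basic iterative method. Bounded parallelism does not help. For co-strongly monotone operators the best residual has order $1/N$. An invex merit function, in contrast, needs one evaluation.

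*Mathematics subject classification (2020):* 49J40, 90C33, 90C60, 26B25.

*Key words and phrases:* Variational-like inequalities, merit functions, preinvex functions, auxiliary variables, oracle complexity.

## 1. Introduction

A variational inequality with a nonsymmetric operator is not the optimality condition of a potential, and merit functions were introduced to supply the missing optimization problem. The regularized gap functions of Fukushima [5], Larsson and Patriksson [11] and Zhu and Marcotte [21] need one evaluation of the operator, but are in general not convex. The dual gap function [1, 8] is convex, but each of its values involves the operator on the whole feasible set; see the survey [16]. Convex problems can also be obtained by adding variables, such as the weights in the accuracy certificates of Nemirovski, Onn and Rothblum [13], or the dual variables in the representations of Juditsky and Nemirovski [10]. The former need one evaluation for each weight, and the latter use the structure of the operator. Noor [15] constructed merit functions for variational-like inequalities by the auxiliary principle technique [6]. He worked with the invex and preinvex functions of [7, 2, 19], which retain much of convex programming without being convex. This leads to a basic question. If arbitrary auxiliary variables are allowed, and convexity is relaxed to preinvexity, is there an equivalent optimization problem whose objective is cheap to evaluate?

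The known lower bounds for solving such problems, due to Nemirovsky and Yudin [14], Diakonikolas [3], Park and Ryu [17] and Jang and Ryu [9], do not answer this question. They bound the total work, which could be spread over many cheap steps of a minimization method. Auxiliary variables also make a real difference: with no stability requirement, there is a convex problem with the correct minimizer whose values need a single evaluation (Remark 4.2).

In this paper, we answer the question for stable reformulations whose values are computed exactly and deterministically, in infinite dimensions. We show that computing one function value is, in the worst case, as expensive as solving the variational inequality to the accuracy that the reformulation guarantees. For contractions the two costs agree, with no loss even in the constant. The bound is independent of the auxiliary space, the tolerance and the modulus of stability, and no smoothness of the objective is assumed. We know of no published lower bound of this kind. The proof uses the shift operator of [14, 17] and the device of revealing a random rotation gradually, as in [18, 20]. Its main step is to average near-minimizers of slightly rotated problems along a tree, while the operator is changed a little from each level to the next.

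## 2. Formulation and Basic Results

Let $H$ be an infinite-dimensional real Hilbert space with closed unit ball $B$. The mixed variational-like inequality of [15] asks for $u$ such that

$$\langle Tu,\eta(v,u)\rangle+\varphi(v)-\varphi(u)\ge0\quad\text{for all } v. \tag{2.1}$$

A lower bound for a subclass of these problems holds for the whole class, so we work with a simple one. For $0<\theta\le1$, let $\mathcal P_\theta$ be the set of $\theta$-Lipschitz maps $P:B\to B$, with the metric
$$d(P,P')=\sup_{u\in B}\|Pu-P'u\|.$$
We take $T=I-P$, $\eta(v,u)=v-u$, and $\varphi$ the indicator function of $B$. Then $T$ is $\frac12$-co-strongly monotone (cocoercive). Unless stated otherwise, $\theta<1$. In that case $T$ is also $(1-\theta)$-strongly monotone, and the unique solution of (2.1) is the fixed point $u_P$ of $P$.

DEFINITION 2.1. An *$(N,J)$-procedure* asks for the values of $P$ at $J$ points in each of $N$ successive rounds, and then returns an output. The points, called *queries*, are Borel functions of the answers from earlier rounds. The output is a function of all the answers. Other computation is free.

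In particular, $N$ sequential evaluations form an $(N,1)$-procedure.

DEFINITION 2.2. A *reformulation* consists of a nonempty set $Z$ and a function $\Phi:\mathcal P_\theta\times Z\to\mathbb R$ such that
$$m(P):=\inf_{z\in Z}\Phi(P,z)>-\infty\quad\text{for all }P.$$
It has *cost $(N,J)$* if, for each $z\in Z$, some $(N,J)$-procedure returns $\Phi(P,z)$ for every $P$. It has *accuracy $\delta$* if there are a *tolerance* $\tau>0$ and a *decoder* $D:Z\to H$ such that, for all $P$ and $z$,

$$\Phi(P,z)\le m(P)+\tau\quad\Longrightarrow\quad\|D(z)-u_P\|\le\delta. \tag{2.2}$$

The decoder is an arbitrary map. We shall also consider decoders that use $N'$ further rounds, meaning that $D(z)$ is the output of an $(N',J)$-procedure depending on $z$.

We need two assumptions.

ASSUMPTION 2.1 (convexity). For all $z,z'\in Z$ there is $z''\in Z$ such that
$$\Phi(P,z'')\le\tfrac12\Phi(P,z)+\tfrac12\Phi(P,z')\quad\text{for all }P.$$

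ASSUMPTION 2.2 (stability). For every $\varepsilon>0$ there is $\rho>0$ such that $d(P,P')\le\rho$ implies $|\Phi(P,z)-\Phi(P',z)|\le\varepsilon$ for all $z\in Z$.

Under Assumption 2.2, $d(P,P')\le\rho$ also implies $|m(P)-m(P')|\le\varepsilon$.

REMARK 2.1. Assumption 2.1 is the midpoint form of Fan's convexlike condition [4]. It holds if $Z$ is a convex set in any vector space and each $\Phi(P,\cdot)$ is convex. It also holds if $Z$ is invex and each $\Phi(P,\cdot)$ is preinvex with respect to a kernel $\tilde\eta$ independent of $P$: take $z''=z+\frac12\tilde\eta(z',z)$. No condition on the kernel is needed. Geodesic convexity for a fixed metric is included in the same way.

REMARK 2.2. A *merit function* is a reformulation with $Z=B$ and $\Phi\ge0$, such that $\Phi(P,u)=0$ exactly when $u=u_P$. An error bound $\|u-u_P\|^2\le C\,\Phi(P,u)$, of the type in [15, Theorem 4.2], gives every accuracy $\delta>0$. For example, the dual gap function $\sup_{v\in B}\langle Tv,u-v\rangle$ satisfies both assumptions. Taking $v=(u+u_P)/2$ shows that it has such an error bound with $C=4/(1-\theta)$.

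## 3. Iterative Methods

In this section, we record what can be achieved by iteration. With the kernel $\frac12\|\cdot\|^2$ and unit step, the auxiliary problem of [15] at $u$ has the solution $Pu$. This gives the following method.

ALGORITHM 3.1. Put $u_0=0$ and $u_{r+1}=Pu_r$ for $r=0,\dots,N-1$.

THEOREM 3.1. *The reformulation $Z=B$, $\Phi(P,z)=\|z-u_N\|$ satisfies Assumptions* 2.1 *and* 2.2. *It has cost $(N,1)$ and every accuracy $\delta>\theta^N$.*

*Proof.* The function is convex in $z$, and $u_N$ is $N$-Lipschitz in $P$. Since $\|u_N-u_P\|\le\theta^N$, (2.2) holds with $D(z)=z$ and $\tau=\delta-\theta^N$. ∎

This reformulation simply runs the algorithm whenever a function value is requested. We shall show that it is optimal. The next lemma is the classical reason why the algorithm itself is optimal [14, 17].

LEMMA 3.1. *Let $0<\alpha<1$, $R>0$ and $L>N'$. Let $F$ be a Euclidean space with $\dim F>N'J+L$. For every $(N',J)$-procedure with queries and output in $F$, there is an $\alpha$-Lipschitz map $G:F\to\{y\in F:\|y\|\le R\}$ whose fixed point is at distance at least*
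$$R\alpha^{N'}\bigl(1-\alpha^{2(L-N')}\bigr)^{1/2}$$
*from the output.*

*Proof.* Let $\Pi_R$ be the radial projection onto the ball of radius $R$. For orthonormal $w_1,\dots,w_L$, put
$$G(y)=R\sqrt{1-\alpha^2}\,w_1+\alpha\sum_{j<L}\langle\Pi_Ry,w_j\rangle w_{j+1}.$$
This map is $\alpha$-Lipschitz and has values in that ball. Its fixed point is $R\sqrt{1-\alpha^2}\sum_j\alpha^{j-1}w_j$.

For $j\le N'$, choose $w_j$ after the queries of round $j$, orthogonal to all queries so far. The answers of round $j$ then involve only $w_1,\dots,w_j$, so this choice is consistent. Finally, choose $w_{N'+1},\dots,w_L$ orthogonal to all queries and to the output. The components of the fixed point along these last vectors give the bound. ∎

## 4. Merit Functions

We now state our main result.

THEOREM 4.1. *Let a reformulation for $\mathcal P_\theta$, $0<\theta<1$, satisfy Assumptions* 2.1 *and* 2.2. *Suppose that it has cost $(N,J)$, with $N,J\ge1$, and accuracy $\delta$. Then*

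$$\delta\ge\theta^N. \tag{4.1}$$

*If the decoder is allowed $N'$ further rounds, then*

$$\delta\ge\sqrt{1-\theta^2}\;\theta^{N+N'}. \tag{4.2}$$

We shall deduce this from a stronger fact: one can plant a subproblem in $P$ about which a near-minimizer says nothing.

Fix $0<\alpha<\theta$, $s>0$ and a finite-dimensional subspace $F\subset H$. A *patch* is an $\alpha$-Lipschitz map $g:\mathbb R\times F\to F$ with $g(0,0)=0$, where $\mathbb R\times F$ has the Euclidean norm. Put
$$x^*=\sqrt{1-\theta^2}\,\alpha^{N-1}.$$

THEOREM 4.2. *Let a reformulation satisfy Assumptions* 2.1 *and* 2.2 *and have cost $(N,J)$, and let $\tau>0$. Let $\mathcal G$ be a nonempty set of patches that all coincide on $\{(x,y):x\le s\}$. Then there are maps $P_g\in\mathcal P_\theta$, $g\in\mathcal G$, and a single point $z\in Z$ with the following properties.*

(i) *The orthogonal projection of $u_{P_g}$ onto $F$ is the fixed point of $g(x^*,\cdot)$.*

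(ii) *Each value of $P_g$ is obtained from one value of $g$, by a rule independent of $g$.*

(iii) *$\Phi(P_g,z)\le m(P_g)+\tau$ for all $g\in\mathcal G$.*

*Proof.* **Step 1: the operators.** By Assumption 2.2, choose $0<\rho<1$ such that

$$d(P,P')\le4\rho\quad\Longrightarrow\quad\sup_{z\in Z}|\Phi(P,z)-\Phi(P',z)|\le\tau/8. \tag{4.3}$$

Next choose an integer $K$, numbers $h$ and $\zeta$, and a power $k$ of two, in this order, so that

$$K\ge\frac1\rho,\qquad\frac6{s\rho^N\sqrt K}\le\theta-\alpha,\qquad h=\frac\rho{\sqrt K},\qquad\zeta=h\rho^{N-1},\qquad k\ge\frac{16NJK}{\zeta^2s^2}. \tag{4.4}$$

Consider the rooted tree with levels $0,\dots,K$ in which every node other than a leaf has $k$ children. Let $M$ be a Euclidean space with an orthonormal basis consisting of $v_1,\dots,v_N$ and, for each node $\nu$ other than the root, vectors $f_{\nu,1},\dots,f_{\nu,N}$. Define a linear operator $A$ on $M$ by

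$$Av_j=\alpha v_{j+1},\quad Af_{\nu,j}=\alpha\rho f_{\nu,j+1}\quad(j<N),\qquad Av_N=Af_{\nu,N}=0.$$

Write $V_r=\operatorname{span}\{v_1,\dots,v_r\}$ and $V_0=\{0\}$.

Let $E=\mathbb R^n$, where $n$ will be chosen in Step 3, and fix a unit vector $e\in E$. Identify $X=M\otimes E$ with a subspace of $H$ orthogonal to $F$. We also write $A$ for the operator equal to $A\otimes I$ on $X$ and to zero on $X^\perp$. For $q\in H$, let $y(q)$ be its projection onto $F$, and put

$$x(q)=\langle q,v_N\otimes e\rangle,\qquad p_\nu(q)=\langle q,f_{\nu,N}\otimes e\rangle,\qquad c=\sqrt{1-\theta^2}\;v_1\otimes e.$$

For a patch $g$, define

$$Q_g(q)=c+Aq+g\bigl(x(q),y(q)\bigr),\qquad q\in B. \tag{4.5}$$

The three terms are mutually orthogonal. The operator $A$ has norm at most $\alpha$ and vanishes on $v_N\otimes e$ and on $F$. Hence $Q_g$ is $\alpha$-Lipschitz and $\|Q_g(q)\|^2\le1-\theta^2+\alpha^2\le1$. Thus $Q_g\in\mathcal P_\theta$. Its fixed point is
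$$\sqrt{1-\theta^2}\sum_{j=1}^N\alpha^{j-1}v_j\otimes e+y^*,\qquad\text{where }y^*=g(x^*,y^*).$$

For an orthogonal map $U$ of $X$, extended by the identity on $X^\perp$, put $Q_g^U=UQ_gU^{-1}$. We shall take $P_g=Q_g^U$ for a suitable $U$. Properties (i) and (ii) hold for every $U$.

By the Arzelà–Ascoli theorem, there is a finite set $\mathcal G_0\subset\mathcal G$ such that every $g\in\mathcal G$ is uniformly within $\rho$ of a member of $\mathcal G_0$ on the unit ball of $\mathbb R\times F$. The set $\mathcal G_0$ does not depend on $n$.

**Step 2: points of $Z$ attached to the tree.** For a leaf $\ell$, put

$$v_j^\ell=v_j+h\rho^{j-1}\sum_{\nu}f_{\nu,j},\qquad j=1,\dots,N,$$

where the sum runs over the $K$ nodes other than the root on the path to $\ell$, including $\ell$. Then
$$Av_j^\ell=\alpha v_{j+1}^\ell\quad(j<N),\qquad Av_N^\ell=0,\qquad\|v_j^\ell-v_j\|\le h\sqrt K=\rho.$$

For a node $\nu$, let $Y_\nu$ be the span of all $v_j^\ell$ with $\ell$ a leaf below or equal to $\nu$. This space is invariant under $A$. If $\nu$ is not the root, the definition of $\zeta$ gives

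$$\psi_\nu:=v_N-\zeta^{-1}f_{\nu,N}\ \perp\ Y_\nu+V_{N-1}. \tag{4.6}$$

The planes $\operatorname{span}\{v_j,v_j^\ell\}$, $j=1,\dots,N$, are mutually orthogonal. Rotating in each of them gives an orthogonal map $R_\ell$ of $M$ with
$$R_\ell v_j=v_j^\ell/\|v_j^\ell\|,\qquad\|R_\ell-I\|\le\rho.$$
We let $R_\ell$ act on $X$ as $R_\ell\otimes I$, and on $X^\perp$ as the identity.

Fix $g_0\in\mathcal G_0$. Define $S\in\mathcal P_\theta$ by (4.5) with $g=g_0$, but with $A$ replaced by the operator that agrees with it on the $v_j$ and vanishes on all the $f_{\nu,j}$. Then $d(S,Q_{g_0})\le\rho$ and $d(R_\ell SR_\ell^{-1},S)\le2\rho$.

The set of all maps $USU^{-1}$ is compact in the metric $d$. Choose a finite $\rho$-net $S_1,S_2,\dots$ in this set, and points $z^1,z^2,\dots$ of $Z$ with $\Phi(S_a,z^a)\le m(S_a)+\tau/8$. Given $U$ and a leaf $\ell$, put $z_\ell=z^a$, where $a$ is the first index such that
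$$d\bigl(S_a,(UR_\ell)S(UR_\ell)^{-1}\bigr)\le\rho.$$
Then $d(S_a,Q_{g_0}^U)\le4\rho$, so two applications of (4.3) give

$$\Phi(Q_{g_0}^U,z_\ell)\le m(Q_{g_0}^U)+3\tau/8. \tag{4.7}$$

Fix a choice of $z''$ for each pair in Assumption 2.1. Since $k$ is a power of two, applying it repeatedly from the leaves upward gives a point $z_\mu$ for every other node $\mu$, with

$$\Phi(P,z_\mu)\le\frac1k\sum_{\nu\text{ child of }\mu}\Phi(P,z_\nu)\quad\text{for all }P\in\mathcal P_\theta. \tag{4.8}$$

The map $(UR_\ell)S(UR_\ell)^{-1}$ depends on $U$ only through its restriction to $(R_\ell V_N)\otimes E$. Consequently, *$z_\nu$ is a Borel function, with finitely many values, of the restriction of $U$ to $Y_\nu\otimes E$.* The points $z_\nu$ also depend on $g_0$.

**Step 3: the choice of $U$.** Let $U$ be Haar distributed. Fix $g_0\in\mathcal G_0$, a node $\nu$ other than the root, and a patch $g$. Run the procedure for $\Phi(\cdot,z_\nu)$ on $Q_g^U$. We claim that, with probability tending to one as $n\to\infty$, every query $Uq$ of this run satisfies

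$$\bigl|x(q)-\zeta^{-1}p_\nu(q)\bigr|\le s/4. \tag{4.9}$$

We reveal $U$ gradually. At each stage it is known on a subspace $W\subset X$. Conditionally on everything revealed, its restriction to $X\ominus W$ is a uniformly distributed isometry onto $X\ominus UW$. This property is preserved when we reveal $U$ or $U^{-1}$ at a vector determined by the past.

Initially $W=Y_\nu\otimes E$, which determines $z_\nu$. For each query $Uq$ of a round, reveal $q$ and add its $X$-component to $W$. Conditionally on the past, that component is a known element of $W$ plus a vector uniformly distributed on a sphere of $X\ominus W$. We may generate the latter as a multiple of the projection onto $X\ominus W$ of a new, independent standard Gaussian vector $\gamma\in X$. The $X$-component of $q$ then lies in $W+\mathbb R\gamma$. At the end of the round, reveal $U$ at each vector $c+Aq$ and add these vectors to $W$. This determines the answers, and hence the queries of the next round.

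In the chosen basis of $M$, each of the $NJ$ vectors $\gamma$ has $\dim M$ components in $E$. Let $\Gamma\subset E$ be the span of all these components, and put

$$W_r=(Y_\nu+V_r)\otimes E+M\otimes\Gamma,\qquad 0\le r\le N.$$

We have $c+AW_{r-1}\subset W_r$, and all the vectors $\gamma$ lie in $W_0$. By induction, for every query $Uq$ of round $r$, the $X$-component of $q$ lies in $W_{r-1}\subset W_{N-1}$.

Write this component as $\sum_ib_i\otimes q_i$, where $(b_i)$ is the basis of $M$. By (4.6), the vector $\sum_i\langle\psi_\nu,b_i\rangle q_i$ lies in $\Gamma$. Its norm is at most $\|\psi_\nu\|$, and its inner product with $e$ is $x(q)-\zeta^{-1}p_\nu(q)$. Hence the left side of (4.9) is at most $\|\psi_\nu\|\,\|\Pi_\Gamma e\|$, where $\Pi_\Gamma$ is the orthogonal projection onto $\Gamma$. The law of $\Gamma$ is rotation invariant, so
$$\mathbb E\|\Pi_\Gamma e\|^2\le NJ\dim M/n.$$
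Since $M$ and $\psi_\nu$ do not depend on $n$, Markov's inequality proves the claim.

For $g_0,g_1\in\mathcal G_0$ and $0\le i\le K$, put

$$g^i=(1-i/K)\,g_1+(i/K)\,g_0.$$

These are patches, and they coincide on $\{x\le s\}$. Apply the claim to every pair $(g_0,g_1)$ and every node $\nu$ of level $i\ge1$, with $g=g^i$. The number of these runs is finite and independent of $n$. We can therefore fix $n$ and $U$ such that (4.9) holds in all of them.

From now on we write $P_g$ for $Q_g^U$, and $x$, $p_\nu$ for $x\circ U^{-1}$, $p_\nu\circ U^{-1}$. Choose $g_0\in\mathcal G_0$ for which $m(P_{g_0})$ is smallest. We use the points $z_\nu$ belonging to this $g_0$, and let $z$ be the point at the root.

**Step 4: from a node to its children.** Let $g_1\in\mathcal G_0$, and write $P^i=P_{g^i}$. Then $d(P^i,P^{i+1})\le2/K$, and $P^i(q)=P^{i+1}(q)$ whenever $x(q)\le s$. Let $\mu$ be a node of level $i<K$. We show that

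$$\Phi(P^i,z_\mu)\le\frac1k\sum_{\nu\text{ child of }\mu}\Phi(P^{i+1},z_\nu)+\frac\tau{8K}. \tag{4.10}$$

Consider the $NJ$ queries made in computing $\Phi(P^i,z_\mu)$. Call a child $\nu$ *bad* if $p_\nu(q)>\zeta s/4$ at one of these queries, and *good* otherwise. Since $\sum_\nu p_\nu(q)^2\le1$ on $B$, (4.4) shows that at most $16NJ/(\zeta s)^2\le k/K$ children are bad. In particular, good children exist. Define

$$\chi(q)=\min\Bigl\{1,\max\Bigl\{0,\ \frac3{\zeta s}\max_{\nu\text{ good}}p_\nu(q)-1\Bigr\}\Bigr\},\qquad\tilde P=(1-\chi)P^i+\chi P^{i+1}.$$

The map $\tilde P$ takes values in $B$. The function $\chi$ is $3/(\zeta s)$-Lipschitz, so by (4.4) the Lipschitz constant of $\tilde P$ is at most

$$\alpha+\frac3{\zeta s}\cdot\frac2K=\alpha+\frac6{s\rho^N\sqrt K}\le\theta.$$

Thus $\tilde P\in\mathcal P_\theta$. We compare $\tilde P$ with $P^i$ and $P^{i+1}$ in three cases.

(a) At every query made for $\Phi(P^i,z_\mu)$ we have $\chi=0$. The procedure therefore runs identically on $\tilde P$ and $P^i$, and $\Phi(\tilde P,z_\mu)=\Phi(P^i,z_\mu)$.

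(b) Let $\nu$ be good, and let $q$ be a query made for $\Phi(P^{i+1},z_\nu)$. If $x(q)\le s$, then $P^i(q)=P^{i+1}(q)$. If $x(q)>s$, then (4.9) gives $p_\nu(q)>3\zeta s/4$, so $\chi(q)=1$. In both cases $\tilde P(q)=P^{i+1}(q)$. Hence $\Phi(\tilde P,z_\nu)=\Phi(P^{i+1},z_\nu)$.

(c) Let $\nu$ be bad. Since $d(\tilde P,P^{i+1})\le2/K\le4\rho$, (4.3) gives $\Phi(\tilde P,z_\nu)\le\Phi(P^{i+1},z_\nu)+\tau/8$.

Inserting (a), (b) and (c) into (4.8), with $P=\tilde P$, proves (4.10).

**Step 5: conclusion.** Average (4.10) over the nodes of each level and sum over the $K$ levels. By (4.7) and the choice of $g_0$,

$$\Phi(P_{g_1},z)\le m(P_{g_0})+\frac{3\tau}8+\frac\tau8\le m(P_{g_1})+\frac\tau2.$$

This holds for all $g_1\in\mathcal G_0$, with the same $z$. Every $g\in\mathcal G$ satisfies $d(P_g,P_{g_1})\le\rho$ for some such $g_1$. By (4.3), $\Phi(P_g,z)\le m(P_g)+3\tau/4$, which proves (iii). ∎

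*Proof of Theorem 4.1.* Let $\tau$ be the tolerance in (2.2), and let $0<s<x^*$. We write $t_+=\max\{t,0\}$.

For (4.1), let $F$ have an orthonormal basis $w_1,\dots,w_L$, and let $\mathcal G$ consist of the two patches

$$g_\pm(x,y)=\pm\alpha(x-s)_+\,w_1+\alpha\sum_{j<L}\langle y,w_j\rangle w_{j+1}.$$

The fixed points of $g_\pm(x^*,\cdot)$ are $\pm\alpha(x^*-s)\sum_j\alpha^{j-1}w_j$. By Theorem 4.2 and (2.2), the projection of one point $D(z)$ onto $F$ is within $\delta$ of both. Therefore

$$\delta\ge\alpha(x^*-s)\Bigl(\frac{1-\alpha^{2L}}{1-\alpha^2}\Bigr)^{1/2}.$$

Letting $L\to\infty$, $s\to0$ and $\alpha\to\theta$ gives (4.1).

For (4.2), put $R=\alpha(x^*-s)$, and take $L$ and $F$ as in Lemma 3.1. The map $(a,y)\mapsto\Pi_ay$ is $1$-Lipschitz on $[0,\infty)\times F$. Indeed, it equals $y$ where $\|y\|\le a$. Where $\|y\|>a$, its differential has a radial part of norm $|da|$ and a tangential part of norm at most $\|dy\|$.

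It follows that, for every $\alpha$-Lipschitz map $G:F\to\{\|y\|\le R\}$,
$$g_G(x,y)=\Pi_{\alpha(x-s)_+}G(y)$$
is a patch. It vanishes for $x\le s$, and $g_G(x^*,\cdot)=G$. Apply Theorem 4.2 to the set of all these patches. By (i)–(iii), the decoder at $z$ gives an $(N',J)$-procedure that finds the fixed point of every such $G$ to within $\delta$. Lemma 3.1 yields
$$\delta\ge\alpha(x^*-s)\,\alpha^{N'}\bigl(1-\alpha^{2(L-N')}\bigr)^{1/2}.$$
The same limits give (4.2). ∎

COROLLARY 4.1. *No reformulation for $\mathcal P_\theta$ that satisfies Assumptions* 2.1 *and* 2.2 *and has every accuracy $\delta>0$ has finite cost. In particular, a stable merit function with a uniform error bound, computed exactly from a bounded number of evaluations, is neither convex for all $P$ nor preinvex for all $P$ with respect to a common kernel.*

*Proof.* Let $\delta\to0$ in (4.1), and use Remarks 2.1 and 2.2. ∎

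For $\theta=(\kappa-1)/(\kappa+1)$, the operators $\frac{\kappa+1}2(I-P)$ are $1$-strongly monotone and $\kappa$-Lipschitz. For that class, with $\delta<1$, (4.1) therefore gives $N\ge\frac{\kappa-1}2\ln(1/\delta)$.

We next treat co-strongly monotone operators, as in [15, Theorem 3.2]. Their solutions need not be unique, so we measure accuracy by the residual.

COROLLARY 4.2. *Let a reformulation for $\mathcal P_1$ satisfy Assumptions* 2.1 *and* 2.2 *and have cost $(N,J)$, $N\ge1$. Suppose that, for some $\tau>0$ and $D:Z\to B$, the inequality $\Phi(P,z)\le m(P)+\tau$ implies $\|T(D(z))\|\le\delta$. Then*
$$\delta\ge\frac{\exp(-1)}{N+1}.$$
*Every $\delta>2/(N+1)$ is attained by such a reformulation of cost $(N,1)$.*

*Proof.* On $\mathcal P_\theta$ we have $\|u-u_P\|\le\|Tu\|/(1-\theta)$. Hence (4.1) gives $\delta\ge(1-\theta)\theta^N$, and we take $\theta=N/(N+1)$.

For the converse, use the Halpern iteration $u_0=0$, $u_{r+1}=\frac{r+1}{r+2}Pu_r$. Lieder [12] proved that, for nonexpansive $P$ with a fixed point $u^*$,
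$$\|u_N-Pu_N\|\le\frac{2\|u_0-u^*\|}{N+1}.$$
Every $P\in\mathcal P_1$ has a fixed point in $B$. Now take $\Phi(P,z)=\|z-u_N\|$, as in Theorem 3.1, with a sufficiently small tolerance. ∎

The following remarks show the role of the hypotheses.

REMARK 4.1. *Preinvexity cannot be replaced by invexity.* The merit function $\Psi(u)=\frac12\|Tu\|^2$ is stable, has an error bound and needs one evaluation. For differentiable $P$ it is invex: with $\tilde\eta(v,u)=T'(u)^{-1}(Tv-Tu)$,
$$\Psi(v)-\Psi(u)\ge\langle Tu,Tv-Tu\rangle=\langle\Psi'(u),\tilde\eta(v,u)\rangle.$$

Differentiability is not the reason for this difference, since (4.1) remains true for reformulations defined only on the $C^\infty$ members of $\mathcal P_\theta$. To see this, replace $(x-s)_+$ in $g_\pm$ by a smooth $1$-Lipschitz function that vanishes for $x\le s$ and is at least $x-2s$. Also mollify $\chi$, which depends on finitely many coordinates, over a radius smaller than $\zeta s/12$. Cases (a) and (b) of Step 4 are unchanged, and all the maps used are then smooth.

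REMARK 4.2. *Stability and the tolerance cannot both be dropped.* Let $Z$ be the convex set of finitely supported probability measures on $B$, let $D$ be the barycenter, and put
$$\Phi(P,z)=\max\{z(\{q\}):q\in B,\ Pq\ne q\}.$$
This function is convex, and its only minimizer is the point mass at $u_P$. One evaluation computes it. Test a heaviest atom of $z$; return its weight if it is not fixed, and the next largest weight (zero if there is none) otherwise.

REMARK 4.3. *The number $J$ must be independent of $z$.* On the same set $Z$, the function $\Phi(P,z)=\sum_qz(\{q\})\|Tq\|$ is affine and stable. It has every accuracy, because $\|D(z)-u_P\|\le\Phi(P,z)/(1-\theta)$. It is computed in a single round, with one query for each atom. This is a simple relative of the certificates in [13].REMARK 4.4. *Exact values cannot be replaced by values with a fixed relative error.* Let $\lambda=\theta^N\le1/3$ and $\beta=\lambda^2/(1-\lambda)^2$. Let $r(u)$ be $u$ minus its image under the $N$-th iterate of $P$. Then $r(v)=r(u)+(v-u)-\Delta$ with $\|\Delta\|\le\lambda\|v-u\|$. Hence
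$$\begin{aligned}\|r(v)\|^2&\ge\|r(u)\|^2+2\langle r(u),v-u\rangle-2\lambda\|r(u)\|\,\|v-u\|+(1-\lambda)^2\|v-u\|^2\\&\ge(1-\beta)\|r(u)\|^2+2\langle r(u),v-u\rangle.\end{aligned}$$
The supremum of the last expression over $u\in B$ is a stable convex merit function of $v$, with an error bound. It lies between $(1-\beta)\|r(v)\|^2$ and $\|r(v)\|^2$. Thus $N$ evaluations give it with relative error $O(\theta^{2N})$, although by Corollary 4.1 no bounded number gives it exactly.

REMARK 4.5. Our lower bounds concern deterministic procedures and the worst case over $P$ and $z$. The proof uses a finite-dimensional subspace whose dimension depends, among other things, on the tolerance and the modulus of stability. We make no claim in a fixed dimension. We do not know whether Assumption 2.2 can be replaced by boundedness of $\Phi$, or whether the factor $\sqrt{1-\theta^2}$ in (4.2) is needed.

## REFERENCES

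[1] A. AUSLENDER, Optimisation: Méthodes Numériques, Masson, Paris, 1976.

[2] A. BEN-ISRAEL AND B. MOND, What is invexity?, J. Austral. Math. Soc. Ser. B **28** (1986), 1–9.

[3] J. DIAKONIKOLAS, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, Proc. COLT, 2020; arXiv:2002.08872.

[4] K. FAN, Minimax theorems, Proc. Nat. Acad. Sci. USA **39** (1953), 42–47.

[5] M. FUKUSHIMA, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Program. **53** (1992), 99–110.

[6] R. GLOWINSKI, J. L. LIONS AND R. TRÉMOLIÈRES, Numerical Analysis of Variational Inequalities, North-Holland, Amsterdam, 1981.

[7] M. A. HANSON, On sufficiency of the Kuhn–Tucker conditions, J. Math. Anal. Appl. **80** (1981), 545–550.

[8] D. W. HEARN, S. LAWPHONGPANICH AND S. NGUYEN, Convex programming formulations of the asymmetric traffic assignment problem, Transportation Res. B **18** (1984), 357–365.

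[9] U. JANG AND E. K. RYU, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, 2026.

[10] A. JUDITSKY AND A. NEMIROVSKI, Solving variational inequalities with monotone operators on domains given by linear minimization oracles, Math. Program. **156** (2016), 221–256.

[11] T. LARSSON AND M. PATRIKSSON, A class of gap functions for variational inequalities, Math. Program. **64** (1994), 53–79.

[12] F. LIEDER, On the convergence rate of the Halpern-iteration, Optim. Lett. **15** (2021), 405–418.

[13] A. NEMIROVSKI, S. ONN AND U. G. ROTHBLUM, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. **35** (2010), 52–78.

[14] A. S. NEMIROVSKY AND D. B. YUDIN, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[15] M. A. NOOR, Merit function for variational-like inequalities, Math. Inequal. Appl. **3** (2000), 117–128.

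[16] M. PAPPALARDO, G. MASTROENI AND M. PASSACANTANDO, Merit functions: a bridge between optimization and equilibria, Ann. Oper. Res. **240** (2016), 271–299.

[17] J. PARK AND E. K. RYU, Exact optimal accelerated complexity for fixed-point iterations, Proc. ICML, 2022.

[18] M. SIMCHOWITZ, A. EL ALAOUI AND B. RECHT, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, Proc. STOC, 2018.

[19] T. WEIR AND B. MOND, Pre-invex functions in multiple objective optimization, J. Math. Anal. Appl. **136** (1988), 29–38.

[20] B. WOODWORTH AND N. SREBRO, Lower bound for randomized first order convex optimization, arXiv:1709.03594, 2017.

[21] D. L. ZHU AND P. MARCOTTE, An extended descent framework for variational inequalities, J. Optim. Theory Appl. **80** (1994), 349–366.
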